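# The Price of Monotone Evaluation of Quickest Changepoint Detectors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kaplan–Meier average run length (KM-ARL) of Miyagawa and Ebihara (2026) evaluates changepoint detectors on sequences of irregular length. It can decrease when alarms are postponed. We prove that, in general, this defect cannot be removed without losing accuracy. We work in discrete time under independent censoring, restrict the ARL to a finite horizon $a$, and consider estimators computed from $N$ observed alarm and censoring times.

For every censoring law that reaches the horizon, we determine up to absolute constants the minimax mean squared error of estimators that are nondecreasing in the alarm times. For independent uniform changepoints and lengths, it is $(1+o(1))\,a^2\log\min\{N,a^2\}/(16N)$, whereas the KM-ARL has error $O(a^2/N)$. For certain power-law censoring laws and bounded false-alarm hazards, the gap is a power of $N$.

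For a fixed censoring law and a fixed run-length law of full support, we find the exact asymptotic efficiency bound for monotone estimators. We construct one monotone estimator that attains it at every such pair, and we characterize when it equals the Kaplan–Meier variance. The classical reduced-sample estimator is within a factor $4$ of this bound, and $4$ is sharp.

## 1 Introduction

A performance metric should be accurate, and it should agree with comparisons that need no statistics. If one detector raises its false alarm no earlier than another on every sequence of a benchmark, it should not be reported to have a shorter time to false alarm.

We study whether these two demands are compatible in online quickest changepoint detection (QCD). Miyagawa and Ebihara (2026) estimate the average run length (ARL) and average detection delay (ADD) by treating changepoints and sequence ends as censoring times. They prove bias bounds for the resulting KM-ARL and KM-ADD. They also observe that conventional estimators can give non-monotone curves as the threshold varies, and report that their metrics avoid this problem (their App. C.3).

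There is no such guarantee in general. Sec. 3 gives a dataset on which postponing alarms by one frame lowers the KM-ARL from about $505$ to about $21$. One would therefore like a monotone estimator that is as accurate as the KM-ARL. QCD looks favorable for this, because the labels reveal the censoring time of every sequence, including those with a false alarm. We show how far such an improvement can go.

Under independent censoring and at a finite horizon, we make three contributions.

1. We determine the finite-sample minimax risk of monotone estimators up to absolute constants, and prove a corresponding limit on ranking detectors (Thms. 4.1 and 4.2).
2. At run-length laws of full support, we derive the exact efficiency bound for monotone estimators, attain it, and compare it sharply with the classical variances (Thms. 4.3 and 4.4).
3. We exhibit censoring laws under which every monotone estimator has a worse worst-case rate than the KM-ARL, by a logarithm or by a power of $N$ (Thms. 5.1 and 5.2).

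## 2 Related Work

Kaplan and Meier (1958) studied both the product-limit estimator and the reduced-sample estimator, which needs all censoring times. The former is asymptotically efficient (Wellner, 1982). Portnoy (2010) discusses estimators that use all censoring times and nevertheless perform worse. It is known that increasing an event time can lower the Kaplan–Meier curve (Cantor and Shuster, 1992; Oakes, 1993; Nishikawa and Tango, 2003), and our example is an instance of that anomaly. Bladt et al. (2026) describe another order violation, which arises when samples are pooled.

These works on order violations concern a particular estimator. Our lower bounds hold for all monotone estimators, including biased and nonlinear ones. To our knowledge, no such bound beyond the unconstrained ones was previously known for censored data. Cohen (2014) studies unbiased estimators that are monotone in the information revealed by a known sampling scheme. She also obtains a competitive ratio of $4$, for a different constraint and benchmark.

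Our tools are a one-sided version of the van Trees argument (Gill and Levit, 1995), Hardy's inequality, and the martingale representation of the Kaplan–Meier estimator (Gill, 1980).

## 3 Monotone Estimators of ARL & ADD

**Definitions.** Write $[a]=\{1,\dots,a\}$ and $x\wedge y=\min\{x,y\}$. Time indices $t,u$ range over $[a]$ unless stated otherwise. A sequence has frames $0,\dots,T$ and changepoint $\nu$. Let $\tau\in\{0,\dots,a\}$ be the detector's alarm time in the absence of a change, capped at $a$. Put

$$C=\min\{\nu,T+1,a\},\qquad Z=\tau\wedge C .$$

We assume that $\tau$ and $C$ are independent. This holds for an online detector when $(\nu,T)$ is independent of the pre-change process. The data are $N$ i.i.d. pairs $(C_i,Z_i)$.

Let $I_t=\mathbf 1\{\tau\ge t\}$ and $s_t=P(\tau\ge t)$, with $I_0=s_0=1$. The target is the restricted ARL

$$\mu(s)=\mathbb E[\tau]=\sum_t s_t .$$

Every law on $\{0,\dots,a\}$ is the run-length law of some randomized online detector. The laws of full support form the set $\mathcal S^\circ=\{s:1>s_1>\dots>s_a>0\}$. Define

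$$\ell_t=a-t+1,\qquad q_t=s_t/s_{t-1},\qquad m_a=1,\quad m_t=1+q_{t+1}m_{t+1},$$

with $q_t=1$ if $s_{t-1}=0$. Then $1\le m_t\le \ell_t$, and $m_t=1+\mathbb E[\tau-t\mid\tau\ge t]$ when $s_t>0$.

We call $g_c=P(C=c)$ the *design* and write $G_t=P(C\ge t)$. We assume $G_a>0$ throughout.

**Conventional estimators.** Let $A_t=\#\{i:Z_i\ge t\}$, $B_t=\#\{i:Z_i\ge t-1,\ C_i\ge t\}$ and $n_t=\#\{i:C_i\ge t\}$. The KM-ARL and the reduced-sample estimator are

$$\hat\mu^{\rm KM}=\sum_t\prod_{u\le t}\frac{A_u}{B_u}\quad(0/0:=1),\qquad\qquad \hat\mu^{\rm RS}=\sum_t\frac{A_t}{n_t}\quad(0/0:=0).$$

The first is the estimator of Miyagawa and Ebihara at a fixed horizon, with the convention that the post-change frame $\nu$ is not at risk of a false alarm.

**Monotonicity.** An estimator is a real function of $(C_i,Z_i)_{i\le N}$. It may depend on the design. It is *monotone* if, for every fixed $(C_1,\dots,C_N)$, it is nondecreasing in each $Z_i$.

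This is exactly what is needed for the reported ARL to be nondecreasing in the threshold for every detection statistic. Indeed, any two alarm times $\tau\le\tau'$ arise from two thresholds on the statistic $\mathbf 1\{t\ge\tau\}+\mathbf 1\{t\ge\tau'\}$.

The estimator $\hat\mu^{\rm RS}$ is monotone, and $\hat\mu^{\rm KM}$ is not. Take $a=1000$, with $49$ sequences that have $C=1$ and no alarm, and $50$ sequences that have $C=a$. One long sequence has no alarm. If the other $49$ alarm at frame $0$, then $\hat\mu^{\rm KM}=1000\cdot50/99\approx505$. If they alarm at frame $1$, then $\hat\mu^{\rm KM}=1+999/50\approx21$.

**Key idea.** Suppose that two survival curves differ by an amount $\Gamma_t$ that increases with $t$. On a sequence censored at $c$, a monotone estimator cannot respond more to this difference than to a constant shift by $\Gamma_c$. A constant shift is hard to detect, since it carries information of order only $\Gamma_c^2$. Hardy's inequality identifies how large $\sum_t\Gamma_t$ can be while $N\sum_c g_c\Gamma_c^2$ stays small.

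**ADD.** Retain the sequences that contain a change and no false alarm. Replace $\tau$ by the capped delay and $C$ by $(T-\nu+1)\wedge a$. Under the independent censoring assumption that Miyagawa and Ebihara make for the KM-ADD, the retained sample follows the model above. Our results then apply to estimators computed from that sample.

## 4 Risk Analysis

For a class $\mathcal P$ of run-length laws, let

$$R(\hat\mu;\mathcal P)=\sup_{s\in\mathcal P}\mathbb E_s\big(\hat\mu-\mu(s)\big)^2 .$$

Let $R_{\rm all}(\mathcal P)$ and $R_{\rm mon}(\mathcal P)$ be its infima over all estimators and over monotone estimators. We omit $\mathcal P$ when it contains all laws.

**Finite-sample risk.** Define

$$\omega_t=\frac1{1+NG_t},\qquad \Phi=\max_t\ell_t^2\omega_t,\qquad \Psi=\sum_{t,u}\omega_{t\wedge u}=\sum_t(2\ell_t-1)\,\omega_t .$$

**Theorem 4.1 (Minimax risk with and without monotonicity).** *For every $N$, $a$ and design,*

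$$\frac{\Phi}{87}\le R_{\rm all}\le R(\hat\mu^{\rm KM})\le10\,\Phi,\qquad\qquad \frac{\Psi}{1400}\le R_{\rm mon}\le R(\hat\mu^{\rm RS})\le2\,\Psi .$$

*Moreover, $\Psi\le\Phi\,\big(4+\log\min\{N+1,a^2\}\big)$.*

The proof is in App. A.3. Roughly, the KM-ARL pays only for the hardest dyadic range of distances $\ell_t$ to the horizon, while a monotone estimator pays for the sum over all ranges.

The obstruction persists if one gives up estimation and only ranks detectors.

**Theorem 4.2 (Ranking).** *For every $N$, $a$, design and $\varepsilon\in(0,1]$, there are laws $s,s'$ with $\mu(s)-\mu(s')=\varepsilon\sqrt\Psi/8$ and the following property. Run detectors with these laws on the same $N$ sequences, with run lengths independent of each other and of the censoring times. Every monotone estimator gives the first detector a strictly higher value with probability at most $1/2+\varepsilon$. The KM-ARL does so with probability at least $1-2560\,\Phi/(\varepsilon^2\Psi)$.*

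The proof is in App. A.4.

**Efficiency bound.** Now fix $a$, $g$ and $s\in\mathcal S^\circ$, and let $N\to\infty$. The classical asymptotic variances of $\sqrt N\hat\mu^{\rm KM}$ and $\sqrt N\hat\mu^{\rm RS}$ are

$$V_{\rm KM}=\sum_t\frac{(s_{t-1}-s_t)\,q_t\,m_t^2}{G_t},\qquad V_{\rm RS}=\sum_{t,u}\frac{\operatorname{Cov}(I_t,I_u)}{G_{t\wedge u}} .$$

Their monotone counterpart is

$$V_{\rm mon}(s,g)=\min\Big\{\sum_{c}\frac1{g_c}\operatorname{Var}\Big(\sum_{t\le c}w_{ct}I_t\Big)\ :\ w_{ct}\ge0,\ \ \sum_{c\ge t}w_{ct}=1\text{ for all }t\Big\},\tag{1}$$

where $c$ ranges over $\{c\in[a]:g_c>0\}$. The objective is strictly convex for $s\in\mathcal S^\circ$, so it has a unique minimizer $w(s,g)$.

Plugging an estimate of $s$ into these weights need not preserve monotonicity. We use a supremum of monotone functions instead. Let $\hat g$ be the empirical law of the $C_i$. Let $Y_{ct}$ be the fraction of sequences with $Z_i\ge t$ among those with $C_i=c$. Set $\hat\mu^*=\hat\mu^{\rm RS}$ if $\hat g_a=0$, and otherwise

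$$\hat\mu^*=\sup_{v\in\mathcal S^\circ}\ \sum_{c:\hat g_c>0}\ \sum_{t\le c}w_{ct}(v,\hat g)\Big[Y_{ct}-\tfrac12(Y_{ct}-v_t)^2\Big].\tag{2}$$

This estimator uses neither $s$ nor $g$.

**Theorem 4.3 (Exact efficiency bound).** *Fix $a$, $g$ and $s\in\mathcal S^\circ$. Every sequence of monotone estimators satisfies*

$$\lim_{K\to\infty}\ \liminf_{N\to\infty}\ \sup_{\|s'-s\|_\infty\le K/\sqrt N}N\,\mathbb E_{s'}\big(\hat\mu-\mu(s')\big)^2\ \ge\ V_{\rm mon}(s,g).$$

*The estimator $\hat\mu^*$ is monotone for every $N$. Along every sequence of laws $s^N\to s$, it satisfies $N\,\mathbb E_{s^N}(\hat\mu^*-\mu(s^N))^2\to V_{\rm mon}(s,g)$.*

**Theorem 4.4 (Size of the loss).** *Let $s\in\mathcal S^\circ$.*

*(i) $V_{\rm mon}\ge V_{\rm KM}$, with equality if and only if $m_tg_t\le G_t$ for all $1\le t<a$.*

*(ii) $V_{\rm mon}\le V_{\rm RS}\le4V_{\rm mon}$. No constant smaller than $4$ is valid for all $a,g,s$.*

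*(iii) The worst loss over designs is*

$$\sup_g\frac{V_{\rm mon}}{V_{\rm KM}}=1+\max_{0\le t<a}\ (1-s_t)\,\frac{\mathbb E[\tau-t\mid\tau\ge t]^2}{\operatorname{Var}(\tau\mid\tau\ge t)} .$$

The proofs are in Apps. A.5 and A.6. By (i), monotonicity is asymptotically free exactly when the mean residual run length $m_t$ times the censoring hazard $g_t/G_t$ never exceeds one.

This condition holds for every $s\in\mathcal S^\circ$ if $g_1\le\dots\le g_a$. An example is a dataset of common length $a$ whose changepoints are uniform on $[a]$ or absent. In that case $\hat\mu^*$ repairs the KM-ARL at no first-order cost.

By (iii), other designs can be very costly. For a Shewhart chart with false-alarm probability $1/a$ per frame, the term $t=a-1$ alone is asymptotic to $(1-e^{-1})a$.

## 5 Separations on Explicit Designs

### 5.1 Uniform Changepoints and Lengths

Let $\nu$ be uniform on $[a+1]$, and let the length $T+1$ be independent and uniform on $[a]$. Then

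$$g_c=\frac{2\ell_c}{a(a+1)}\quad(c\in[a]),\qquad G_t=\frac{\ell_t(\ell_t+1)}{a(a+1)}.\tag{3}$$

**Theorem 5.1 (Logarithmic separation).** *Consider design (3), and let $\Lambda=\log\min\{N,a^2\}$.*

*(i) We have $R(\hat\mu^{\rm KM})\le10\,a(a+1)/N$, whereas as $\Lambda\to\infty$,*

$$R_{\rm mon}=(1+o(1))\,\frac{a^2\Lambda}{16N}.$$

*(ii) Let $a\to\infty$ along laws $s\in\mathcal S^\circ$ with $\max_t|s_t-S(t/a)|\to0$, where $S$ is continuous on $[0,1]$ and $\rho=S(1)\in(0,1)$. Then*

$$V_{\rm KM}\le a(a+1),\qquad V_{\rm mon}\sim\tfrac12\rho(1-\rho)\,a^2\log a,\qquad V_{\rm RS}\sim2\rho(1-\rho)\,a^2\log a .$$

The proof is in App. A.7. Part (i) shows that the logarithm in Thm. 4.1 is necessary. It also gives $\Psi/\Phi\to\infty$. Hence, for fixed $\varepsilon$, the KM-ARL ranks the pair in Thm. 4.2 correctly with probability tending to one, while no monotone estimator exceeds $1/2+\varepsilon$.

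Part (ii) shows that the loss affects ordinary detectors. It applies, for instance, to the Shewhart chart above, with $\rho=e^{-1}$.

### 5.2 Power-law Designs

Let $\mathcal H=\{s:q_t\ge1-1/a\text{ for all }t\}$. These are the laws whose false-alarm hazard is at most $1/a$ per frame.

**Theorem 5.2 (Polynomial separation).** *Let $G_t=(\ell_t/a)^\kappa$ with $2<\kappa<3$, and let $a\ge N\ge7$. Then*

$$R(\hat\mu^{\rm KM};\mathcal H)\le\frac{10}{3-\kappa}\cdot\frac{a^2}N,\qquad\qquad R_{\rm mon}(\mathcal H)\asymp a^2N^{-4/(\kappa+2)},$$

*where the implied constants depend only on $\kappa$.*

The proof is in App. A.8. On this class, every monotone estimator loses a factor of order at least $N^{(\kappa-2)/(\kappa+2)}$ to the KM-ARL.

## 6 Discussion, Limitations, and Future Work

**Approximate monotonicity.** Suppose that postponing alarms can lower $\hat\mu$ by at most $\eta$. Then $\max_{z\le Z}\hat\mu(C,z)-\eta/2$ is monotone and lies within $\eta/2$ of $\hat\mu$. Hence $\sqrt{R(\hat\mu)}\ge\sqrt{R_{\rm mon}}-\eta/2$. Under design (3) with $\Lambda\to\infty$, any estimator with risk $O(a^2/N)$ must therefore allow reversals of order at least $a\sqrt{\Lambda/N}$.

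**Scope of the lower bounds.** Our estimators score a detector from its own alarms and the censoring times. We do not cover procedures that rerun the detector on modified data, or that isotonize a curve using the scores of other detectors. In the latter case, a detector's score depends on which competitors are included.

**When the loss is small.** The rate separations require long pre-change segments to be scarce. If a fixed positive fraction of the sequences in Sec. 5.1 has $\nu=\infty$, then $\Psi=O(a^2/N)$ and the logarithm disappears. The constants in Thms. 4.1 and 4.2 are not optimized, and we report no experiments.

**Open questions.** We have not studied fast computation of (2), or attainment of the efficiency bound when $a$ grows with $N$.

# Appendix

## A Proofs

We use three elementary facts. First, $\operatorname{Cov}(I_t,I_u)=s_u(1-s_t)\in[0,1/4]$ for $t\le u$. Second, if $X\sim\mathrm{Bin}(n,r)$, then

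$$\mathbb E\Big[\frac r{X+1}\Big]=\frac{1-(1-r)^{n+1}}{n+1}\le\frac1{n+1}.\tag{4}$$

Third, for $0<L\le a$,

$$\sum_{L<\ell\le a}\frac1\ell\le1+\log\frac a{\max\{1,L\}},\qquad \sum_{\ell=1}^a\min\Big\{\ell,\frac{L^2}\ell\Big\}\le L^2\Big(2+\log\frac a{\max\{1,L\}}\Big).\tag{5}$$

### A.1 Tools for the Lower Bounds

**Lemma A.1 (One-sided van Trees inequality).** *Let $s^\theta=s+\theta\Gamma$ be a run-length law for each $\theta\in[-1,1]$, where $\sum_t\Gamma_t\ge0$. For each $c\in[a]$ with $g_c>0$, let $h_{c,\theta}$ be a function of $\tau\wedge c$, measurable in $\theta$, such that*

$$\mathbb E_\theta[h_{c,\theta}]=0,\qquad \mathbb E_\theta[h_{c,\theta}I_t]\ge\Gamma_t\quad(t\le c).\tag{6}$$

*Put $J=\sup_\theta\sum_cg_c\,\mathbb E_\theta[h_{c,\theta}^2]$. Then every monotone estimator satisfies*

$$\sup_\theta\mathbb E_\theta\big(\hat\mu-\mu(s^\theta)\big)^2\ge\frac{(\sum_t\Gamma_t)^2}{\pi^2+NJ}.$$

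*If (6) holds with equality throughout, the conclusion holds for every estimator.*

*Proof.* Set $h_{0,\theta}=0$ and $H_\theta=\sum_ih_{C_i,\theta}(Z_i)$. Condition on $\mathbf C=(C_1,\dots,C_N)$, so that the $Z_i$ are independent. Let $f_i(z)$ be the expectation of $\hat\mu$ over the other coordinates when $Z_i$ is set to $z$. Write

$$f_i(z)=f_i(0)+\sum_{t\le C_i}k_{it}\mathbf 1\{z\ge t\}.$$

Monotonicity gives $k_{it}\ge0$. By the product rule and (6),

$$\partial_\theta\mathbb E_\theta[\hat\mu\mid\mathbf C]=\sum_i\sum_{t\le C_i}k_{it}\Gamma_t\le\sum_i\mathbb E_\theta[f_i(Z_i)h_{C_i,\theta}(Z_i)\mid\mathbf C]=\mathbb E_\theta[\hat\mu H_\theta\mid\mathbf C].$$

If (6) holds with equality, the signs of the $k_{it}$ are irrelevant.

Let $X_\theta=\hat\mu-\mu(s^\theta)$ and $b(\theta)=\mathbb E_\theta X_\theta$. We have shown that $b'(\theta)\le\mathbb E_\theta[X_\theta H_\theta]-\sum_t\Gamma_t$. Draw $\theta$ from the density $\lambda(\theta)=\cos^2(\pi\theta/2)$, for which $\int\lambda'^2/\lambda=\pi^2$. Since $\int b\lambda'=-\int b'\lambda$,

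$$\mathbb E\big[X_\theta\,(H_\theta+\lambda'/\lambda)\big]\ge\sum_t\Gamma_t .$$

The variable $H_\theta$ is centered given $\theta$, so $\mathbb E(H_\theta+\lambda'/\lambda)^2\le NJ+\pi^2$. Cauchy–Schwarz finishes the proof. ∎

**Lemma A.2.** *If $0\le\Gamma_1\le\dots\le\Gamma_a\le\delta<1/4$, then*

$$R_{\rm mon}\ge\frac{(\sum_t\Gamma_t)^2}{\pi^2+4(1-4\delta)^{-2}N\sum_{c\ge1}g_c\Gamma_c^2}.$$

*Proof.* Take $s^\theta_t=\frac12-(1-\theta)\Gamma_t$. This is nonincreasing in $t$ and lies in $[\frac12-2\delta,\frac12]$. Hence $\operatorname{Cov}_\theta(I_c,I_t)\ge(1-4\delta)/4$ for $t\le c$. The function

$$h_{c,\theta}=\frac{4\Gamma_c}{1-4\delta}\,(I_c-s_c^\theta)$$

therefore satisfies $\mathbb E_\theta[h_{c,\theta}I_t]\ge\Gamma_c\ge\Gamma_t$ and $\mathbb E_\theta h_{c,\theta}^2\le4\Gamma_c^2/(1-4\delta)^2$. Apply Lem. A.1. ∎

Hardy's inequality states that $\int_0^\infty\big(v^{-1}\int_0^vf\big)^2dv\le4\int_0^\infty f^2$ for $f\ge0$ (Hardy et al., 1952, Thm. 327). We need a weighted discrete form.

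**Lemma A.3.** *Let $p_1,\dots,p_a\ge0$ with $p_a>0$. Put $P_t=\sum_{c\ge t}p_c$, $P_0=\infty$ and $d_t=1/P_t-1/P_{t-1}$. For all $x_c\ge0$,*

$$\sum_td_t\Big(\sum_{c\ge t}p_cx_c\Big)^2\le4\sum_cp_cx_c^2 .$$

*Proof.* Let $f=x_c$ on $(P_{c+1},P_c]$, where $P_{a+1}=0$, and let $f=0$ beyond $P_1$. For $v\in[P_t,P_{t-1})$ we have $\int_0^vf\ge\sum_{c\ge t}p_cx_c$. The integral of $v^{-2}$ over this interval is $d_t$. Apply Hardy's inequality. ∎

**Lemma A.4.** *For every $\delta>0$ there are $0\le\Gamma_1\le\dots\le\Gamma_a$ with*

$$\Gamma_a^2+N\sum_{c\ge1}g_c\Gamma_c^2\le\delta^2,\qquad\sum_t\Gamma_t=\frac{\delta\sqrt\Psi}2 .$$

*Proof.* Take $p_c=Ng_c+\mathbf 1\{c=a\}$ in Lem. A.3, so that $\omega_t=\sum_{j\le t}d_j$. Put

$$x_c=\sum_u\omega_{c\wedge u}=\sum_{t\le c}d_t\ell_t .$$

This is nondecreasing in $c$, and $\sum_cx_c=\sum_td_t\ell_t^2=\Psi$. By Cauchy–Schwarz and Lem. A.3,

$$\sum_cp_cx_c^2=\sum_td_t\ell_t\sum_{c\ge t}p_cx_c\le\sqrt\Psi\,\Big(4\sum_cp_cx_c^2\Big)^{1/2}.$$

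Thus $\sum_cp_cx_c^2\le4\Psi$. Take $\Gamma=\delta x/(2\sqrt\Psi)$. ∎

### A.2 Upper Bounds for the Conventional Estimators

**Lemma A.5.** *Let $e_t=\ell_t-q_tm_t\in[0,\ell_t]$. Then*

$$\mathbb E(\hat\mu^{\rm KM}-\mu)^2\le6\sum_t(s_{t-1}-s_t)\,\ell_t^2\omega_t+4\max_te_t^2\omega_t .$$

*Proof.* Reveal the counts in the order $A_0=N,B_1,A_1,B_2,\dots$. Given the earlier counts, $B_t\sim\mathrm{Bin}(A_{t-1},G_t/G_{t-1})$ with $G_0=1$, and $A_t\sim\mathrm{Bin}(B_t,q_t)$.

Let $\tilde S_t=\prod_{u\le t}A_u/B_u$, now with $0/0:=0$, and let $\tilde S_0=1$. Then $\tilde S_t\le1$ and $\mathbb E\tilde S_t\le s_t$. Let $\sigma$ be the first $t\in[a]$ with $B_t=0$, or $\infty$ if there is none.

The quantity $\sum_{u\le t}\tilde S_u+\tilde S_tq_{t+1}m_{t+1}$, whose last term is omitted at $t=a$, equals $\mu$ at $t=0$. Telescoping it up to $(\sigma-1)\wedge a$ gives

$$\hat\mu^{\rm KM}-\mu=\sum_t\mathbf 1\{B_t>0\}\,m_t\tilde S_{t-1}\Big(\frac{A_t}{B_t}-q_t\Big)+\mathbf 1\{\sigma\le a\}\,\tilde S_{\sigma-1}e_\sigma.\tag{7}$$

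Put $U_t=G_t\tilde S_{t-1}/(B_t+1)$. By (4), and because $x/(x+1)$ is increasing,

$$\mathbb E[U_{t+1}\mid\text{counts up to }A_t]\le\frac{G_t\tilde S_t}{A_t+1}\le U_t,\qquad\mathbb EU_1\le\frac1{N+1}.$$

So $U_t$ is a nonnegative supermartingale. Multiplying the first inequality by $\tilde S_t$ and averaging also gives $\mathbb E[\tilde S_tU_{t+1}]\le q_t\,\mathbb E[\tilde S_{t-1}U_t]$. Induction and optional stopping yield

$$\mathbb E[\tilde S_{t-1}U_t]\le\frac{s_{t-1}}{N+1},\qquad\mathbb E[G_\sigma\tilde S_{\sigma-1};\sigma\le a]\le\frac1{N+1}.$$

Since $1/B_t\le2/(B_t+1)$ for $B_t\ge1$, it follows that

$$(1+NG_t)\,\mathbb E\Big[\frac{\tilde S_{t-1}^2}{B_t};B_t>0\Big]\le3s_{t-1},\qquad\mathbb E\big[(1+NG_\sigma)\tilde S_{\sigma-1}^2;\sigma\le a\big]\le2 .$$

The sum in (7) consists of martingale differences. Its second moment is therefore at most $3\sum_ts_{t-1}(1-q_t)\ell_t^2\omega_t$. The last term of (7) has second moment at most $2\max_te_t^2\omega_t$. Conclude with $(x+y)^2\le2x^2+2y^2$. ∎

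**Lemma A.6.** *Let $\hat r_t=A_t/n_t$, with $0/0:=0$. For every $t_0\in[a]$,*

$$\mathbb E\Big(\sum_t(\hat r_{t\wedge t_0}-s_{t\wedge t_0})\Big)^2\le2\sum_{t,u}\omega_{t\wedge u\wedge t_0}.$$

*Proof.* For $t\le u$,

$$\mathbb E[(\hat r_t-s_t)(\hat r_u-s_u)\mid\mathbf C]=\begin{cases}s_u(1-s_t)/n_t,&n_u>0,\\0,&n_u=0<n_t,\\s_ts_u,&n_t=0.\end{cases}$$

Each value is at most $1/(1+n_t)$. By (4), $\mathbb E[1/(1+n_t)]\le\min\{1,1/(NG_t)\}\le2\omega_t$. Expand the square. ∎

### A.3 Proof of Theorem 4.1

The upper bounds follow from Lem. A.5 and from Lem. A.6 with $t_0=a$. Lems. A.2 and A.4 with $\delta=1/5$ give

$$R_{\rm mon}\ge\frac{\Psi/100}{\pi^2+4}\ge\frac\Psi{1400}.$$

For $R_{\rm all}$, fix $t$ and put $\eta=\sqrt{\omega_t/8}$. Let $s^\theta_u=1$ for $u<t$ and $s_u^\theta=\frac12+\theta\eta$ for $u\ge t$. Take

$$h_{c,\theta}=\mathbf 1\{c\ge t\}\,\frac{\eta\,(I_t-s^\theta_t)}{s_t^\theta(1-s_t^\theta)} .$$

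Then (6) holds with equality. Since $s_t^\theta(1-s_t^\theta)\ge1/8$, we have $NJ\le NG_t\omega_t\le1$. Lem. A.1 gives $R_{\rm all}\ge\ell_t^2\omega_t/(8(\pi^2+1))\ge\ell_t^2\omega_t/87$.

Finally, $\Psi\le2\sum_{\ell\le a}\min\{\ell,\Phi/\ell\}$ and $a^2/(N+1)\le\Phi\le a^2$. The last claim follows from (5) with $L=\sqrt\Phi$. ∎

### A.4 Proof of Theorem 4.2

Take $\Gamma$ from Lem. A.4 with $\delta=\varepsilon/4$. Set $s_t=\frac12$ and $s'_t=\frac12-\Gamma_t\in[\frac14,\frac12]$. The difference of means is $\varepsilon\sqrt\Psi/8$.

For $c\ge1$, let $P'_c$ be the law of $\tau\wedge c$ under $s'$. Let $Q_c$ be the law on $\{0,\dots,c\}$ defined by

$$Q_c(Z\ge t)=\frac{s'_t}{2s'_c}\in[\tfrac12,1]\qquad(1\le t\le c).$$

Then $Q_c$ stochastically dominates the law of $\tau\wedge c$ under $s$. For $c=0$, all these laws are the point mass at $0$.

Conditionally on $Z\ge1$, the laws $Q_c$ and $P'_c$ agree. Their Kullback–Leibler divergence is thus that of two Bernoulli laws. Bounding it by the $\chi^2$-divergence gives

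$$\mathrm{KL}(Q_c\|P'_c)\le\frac{s'_1}{1-s'_1}\Big(\frac{\Gamma_c}{s'_c}\Big)^2\le16\,\Gamma_c^2 .$$

Let $\mathbf Z$ and $\mathbf Z'$ be the observations of the two detectors. Given $\mathbf C$, construct $\mathbf Z^Q\ge\mathbf Z$ with law $\bigotimes_iQ_{C_i}$, independently of $\mathbf Z'$. Let $\mathbf Z''$ be a conditionally independent copy of $\mathbf Z'$.

The divergence between the laws of $(\mathbf C,\mathbf Z^Q,\mathbf Z')$ and $(\mathbf C,\mathbf Z'',\mathbf Z')$ is at most $16N\sum_cg_c\Gamma_c^2\le\varepsilon^2$. By monotonicity, Pinsker's inequality and symmetry,

$$P\big(\hat\mu(\mathbf Z)>\hat\mu(\mathbf Z')\big)\le P\big(\hat\mu(\mathbf Z^Q)>\hat\mu(\mathbf Z')\big)\le P\big(\hat\mu(\mathbf Z'')>\hat\mu(\mathbf Z')\big)+\varepsilon\le\tfrac12+\varepsilon .$$

For the KM-ARL, the difference of the two estimation errors has second moment at most $40\Phi$. Markov's inequality bounds the failure probability by $40\Phi\cdot64/(\varepsilon^2\Psi)$. ∎

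### A.5 Proof of Theorem 4.3

**Lower bound.** Write $w=w(s,g)$, $V=V_{\rm mon}(s,g)>0$ and

$$\psi_c=g_c^{-1}\sum_{t\le c}w_{ct}(I_t-s_t).\tag{8}$$

The derivative of the objective in (1) with respect to $w_{ct}$ is $2\,\mathbb E[\psi_cI_t]$. The feasible set is a product of simplices, one for each $t$. By optimality, the minimum

$$\gamma_t=\min_{c\ge t:\,g_c>0}\mathbb E[\psi_cI_t]$$

is attained at every $c$ with $w_{ct}>0$. Consequently,

$$\sum_t\gamma_t=\sum_{c,t}w_{ct}\,\mathbb E[\psi_cI_t]=\sum_cg_c\,\mathbb E\psi_c^2=V .$$

Put $k=K/\|\gamma\|_\infty$ and $\Gamma=k\gamma/\sqrt N$. For large $N$, the path $s+\theta\Gamma$ lies in $\mathcal S^\circ$. Regard $\psi_c$ as a function of $z=\tau\wedge c$, and define

$$h_{c,\theta}(z)=\frac k{\sqrt N}\,\psi_c(z)\,\frac{P_0(\tau\wedge c=z)}{P_\theta(\tau\wedge c=z)} .$$

A change of measure shows that (6) holds. The ratio tends to one uniformly, so $NJ\to k^2V$. By Lem. A.1, the limit inferior in the theorem is at least $k^2V^2/(\pi^2+k^2V)$. This tends to $V$ as $K\to\infty$.

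**Monotonicity of $\hat\mu^*$.** For fixed $v$, the weights in (2) are nonnegative and depend only on $\mathbf C$. The map $y\mapsto y-\frac12(y-v_t)^2$ is nondecreasing on $[0,1]$. Each $Y_{ct}$ is nondecreasing in every $Z_i$. A supremum of monotone functions is monotone, and the event $\{\hat g_a=0\}$ depends only on $\mathbf C$.

**Attainment.** Let $s^N\to s$, and let $E=\{\hat g_c\ge g_c/2\text{ for all }c\}$. The complement of $E$ has exponentially small probability and $|\hat\mu^*|\le a$, so we may work on $E$. There $\hat g$ and $g$ have the same support almost surely.

For a fixed support, (1) minimizes a jointly continuous function over a fixed compact set and has a unique minimizer. Hence $w$ and $V_{\rm mon}$ are continuous at $(s,g)$. Define

$$\xi=\max_{c,t}|Y_{ct}-s^N_t|,\qquad W=\sum_{c,t}w_{ct}(s^N,\hat g)\,(Y_{ct}-s_t^N).$$

Binomial moment bounds give $\mathbb E[N^2\xi^4;E]=O(1)$. Also $N\,\mathbb E[W^2\mid\mathbf C]=V_{\rm mon}(s^N,\hat g)$, which is at most $2a^2/g_a$ on $E$. Therefore $N\,\mathbb E[W^2;E]\to V$.

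Let $F(v)$ be the sum in (2) minus $\mu(s^N)+W$. Because $\sum_cw_{ct}=1$,

$$F(v)=\sum_{c,t}\big(w_{ct}(v,\hat g)-w_{ct}(s^N,\hat g)\big)(Y_{ct}-s^N_t)-\tfrac12\sum_{c,t}w_{ct}(v,\hat g)(Y_{ct}-v_t)^2 .$$

Thus $-a\xi^2/2\le F(s^N)\le\sup_vF(v)\le2a\xi$. Fix $\eta>0$.

- If $\|v-s^N\|_\infty>\eta$, then $F(v)\le2a\xi-\frac12(\eta-\xi)_+^2$. This bound is negative with probability tending to one.
- If $\|v-s^N\|_\infty\le\eta$, then $F(v)\le\xi\,\|w(v,\hat g)-w(s^N,\hat g)\|_1$. By continuity, a small $\eta$ makes the last factor uniformly as small as we wish, with probability tending to one.

Hence $\sqrt N\sup_vF(v)\to0$ in probability. The fourth-moment bound upgrades this to convergence in $L^2$ on $E$. Since $\hat\mu^*-\mu(s^N)=W+\sup_vF(v)$, the claim follows. ∎

### A.6 Proof of Theorem 4.4

**(i)** We use the standard projection argument. Let $D_t=m_t(I_t-q_tI_{t-1})$. These are the increments of the martingale $\mathbb E[\tau\mid I_1,\dots,I_t]$. Therefore

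$$\sum_tD_t=\tau-\mu,\qquad V_{\rm KM}=\sum_t\frac{\mathbb ED_t^2}{G_t}.$$

Put $\psi_c^*=\sum_{t\le c}D_t/G_t$. Then $\sum_cg_c\psi^*_c=\tau-\mu$ and $\sum_cg_c\,\mathbb E(\psi_c^*)^2=V_{\rm KM}$.

The functions $1,I_1,\dots,I_a$ are linearly independent. So the equality constraints in (1) say precisely that the functions (8) satisfy $\sum_cg_c\psi_c=\tau-\mu$. As $\psi_c$ depends only on $I_1,\dots,I_c$,

$$\sum_cg_c\,\mathbb E[\psi_c\psi_c^*]=\sum_cg_c\,\mathbb E[\psi_c\psi_a^*]=\mathbb E[(\tau-\mu)\psi_a^*]=V_{\rm KM}.$$

The objective in (1) thus equals $V_{\rm KM}+\sum_cg_c\,\mathbb E(\psi_c-\psi_c^*)^2$. Hence $V_{\rm mon}\ge V_{\rm KM}$, with equality exactly when every $\psi^*_c$ with $g_c>0$ has nonnegative coefficients on the $I_t$.

The coefficient of $I_c$ in $\psi_c^*$ is $m_c/G_c>0$. For $t<c$, the coefficient of $I_t$ is

$$\frac{m_t}{G_t}-\frac{m_t-1}{G_{t+1}}=\frac{G_t-m_tg_t}{G_tG_{t+1}}.$$

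Since $g_a>0$, the criterion follows.

**(ii)** The weights $w_{ct}=g_c/G_t$ are feasible and have objective value $V_{\rm RS}$. This proves the first inequality.

Let $d_t$ be as in Lem. A.3 with $p=g$, and let $\varphi_t=\sum_{u\ge t}I_u=(\tau-t+1)_+$. Then

$$V_{\rm RS}=\sum_td_t\operatorname{Var}(\varphi_t).\tag{9}$$

For the optimal weights, let $x_c=\operatorname{sd}(\psi_c)$, with $x_c=0$ if $g_c=0$. We have $\varphi_t=\sum_{c\ge t}\sum_{t\le u\le c}w_{cu}I_u$. All weights and covariances are nonnegative, so

$$\operatorname{sd}(\varphi_t)\le\sum_{c\ge t}\operatorname{sd}\Big(\sum_{t\le u\le c}w_{cu}I_u\Big)\le\sum_{c\ge t}g_cx_c.\tag{10}$$

Lem. A.3 now gives $V_{\rm RS}\le4\sum_cg_cx_c^2=4V_{\rm mon}$. Sharpness follows from Thm. 5.1(ii), whose proof uses only the inequality just shown.

**(iii)** Summation by parts gives

$$V_{\rm KM}=\sum_td_t\sum_{u\ge t}\mathbb ED_u^2=\sum_td_t\beta_t,\qquad\beta_t=s_{t-1}\operatorname{Var}(\tau\mid\tau\ge t-1)>0.$$

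Together with (9), this shows that $V_{\rm mon}/V_{\rm KM}\le\max_t\operatorname{Var}(\varphi_t)/\beta_t$. This maximum is the stated expression, because

$$\operatorname{Var}(\varphi_t)=\beta_t+s_{t-1}(1-s_{t-1})\,\mathbb E[\tau-t+1\mid\tau\ge t-1]^2 .$$

For the reverse inequality, the ratio at $t=1$ is $1$, which is covered by (i). For $t\ge2$, take $g_{t-1}=1-p$ and $g_a=p$. By (10), $V_{\rm mon}\ge px_a^2\ge\operatorname{Var}(\varphi_t)/p$. On the other hand, $V_{\rm KM}=\beta_1+(1/p-1)\beta_t$. Let $p\to0$. ∎

### A.7 Proof of Theorem 5.1

**(i)** By (3), $\Phi\le a(a+1)/N$. Thm. 4.1 then gives the bound for the KM-ARL.

For the monotone lower bound, let $L=\max\{1,a/\sqrt N\}$, so that $\log(a/L)=\Lambda/2$. Fix $\delta\in(0,1/4)$ and take $\Gamma_t=\delta\min\{1,L/\ell_t\}$. Comparison with an integral and (5) give

$$\sum_t\Gamma_t\ge\delta L\Big(\frac\Lambda2-\log2\Big),\qquad N\sum_cg_c\Gamma_c^2\le\frac{NL^2}{a^2}\,\delta^2(\Lambda+4).$$

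The second bound tends to infinity because $NL^2/a^2\ge1$. Lem. A.2 therefore yields

$$R_{\rm mon}\ge(1-o(1))\,(1-4\delta)^2\,\frac{a^2\Lambda}{16N}.$$

Now let $\delta\to0$.

For the upper bound, we use only whether each sequence has a false alarm. This reduces the observations to current status data (Groeneboom and Wellner, 1992). Consider the monotone estimator

$$\hat\mu=\frac a2+\frac1N\sum_i\mathbf 1\Big\{\ell_{C_i}>\frac a{\sqrt N}\Big\}\,\frac{\mathbf 1\{Z_i\ge C_i\}-\frac12}{g_{C_i}} .$$

Its mean is $a/2+\sum_{c:\ell_c>a/\sqrt N}(s_c-\frac12)$, so its absolute bias is at most $a/(2\sqrt N)$. By (5), its variance is at most

$$\frac1{4N}\sum_{a/\sqrt N<\ell\le a}\frac{a(a+1)}{2\ell}\le\frac{a(a+1)(\Lambda+2)}{16N}.$$

Hence $R_{\rm mon}\le a(a+1)(\Lambda+6)/(16N)$.

**(ii)** The bound on $V_{\rm KM}$ follows from $m_t^2/G_t\le a(a+1)$. The definition of $V_{\rm RS}$ and the feasible weights $w_{ct}=\mathbf 1\{c=t\}$ give

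$$\frac{V_{\rm RS}}{a(a+1)}=\sum_t\frac{(1-s_t)\big(s_t+2\sum_{u>t}s_u\big)}{\ell_t(\ell_t+1)},\qquad\frac{V_{\rm mon}}{a(a+1)}\le\sum_t\frac{s_t(1-s_t)}{2\ell_t}.$$

For fixed $\eta>0$, the terms with $\ell_t>\eta a$ contribute $O_\eta(1)$ to either sum. In the remaining terms, every survival probability is uniformly close to $\rho$ when $\eta$ is small and $a$ is large. The two sums are therefore asymptotic to $2\rho(1-\rho)\log a$ and $\frac12\rho(1-\rho)\log a$. The inequality $V_{\rm mon}\ge V_{\rm RS}/4$ supplies the matching lower bound. ∎

### A.8 Proof of Theorem 5.2

**KM-ARL.** On $\mathcal H$ we have $s_{t-1}-s_t\le1/a$ and $e_t=\sum_{u\ge t}(1-q_t\cdots q_u)\le\ell_t^2/a$. Also $\omega_t\le(a/\ell_t)^\kappa/N$. Lem. A.5 bounds the risk by

$$\frac{6a^{\kappa-1}}N\sum_{\ell\le a}\ell^{2-\kappa}+\frac{4a^2}N\le\Big(\frac6{3-\kappa}+4\Big)\frac{a^2}N\le\frac{10}{3-\kappa}\cdot\frac{a^2}N .$$

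**Monotone lower bound.** Put $x=N^{-1/(\kappa+2)}$ and $L=\lceil ax/4\rceil$. Since $ax\ge N^{3/4}\ge4$, we have $ax/4\le L\le ax/2$. Take

$$s_t=1-\frac t{4a},\qquad\Gamma_t=\frac{(L+1-\ell_t)_+}{8a}.$$

For $|\theta|\le1$, each mass $s^\theta_{t-1}-s^\theta_t$ lies in $[\frac1{8a},\frac3{8a}]$, and $s_t^\theta\ge\frac58$. The hazard is thus at most $\frac3{5a}$, so $s^\theta\in\mathcal H$.

If $\Gamma_t>0$, then $t>a/2$. For such $t$ and all $c\ge t$,

$$\operatorname{Cov}_\theta(I_c,I_t)\ge\tfrac58\cdot\tfrac1{16}>\tfrac1{26}.$$

All other covariances are nonnegative, and $\Gamma$ is nondecreasing. Hence $h_{c,\theta}=26\,\Gamma_c(I_c-s_c^\theta)$ satisfies (6). Moreover,

$$NJ\le169\,N\Big(\frac La\Big)^\kappa\Big(\frac L{8a}\Big)^2\le1,\qquad\sum_t\Gamma_t=\frac{L(L+1)}{16a}\ge\frac{ax^2}{256}.$$

Lem. A.1 gives $R_{\rm mon}(\mathcal H)\ge a^2x^4/(11\cdot256^2)$.

**Monotone upper bound.** Let $t_0=a-L+1$, and use the monotone estimator $\sum_t\hat r_{t\wedge t_0}$. On $\mathcal H$, the sum $\sum_ts_{t\wedge t_0}$ differs from $\mu$ by at most $L^2/a\le ax^2$. By Lem. A.6, the mean squared error about that sum is at most

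$$\frac{2a^\kappa}N\Big(2\sum_{\ell>L}\ell^{1-\kappa}+L^{2-\kappa}\Big)=O_\kappa\Big(\frac{a^2x^{2-\kappa}}N\Big)=O_\kappa(a^2x^4).$$

Since $x^4=N^{-4/(\kappa+2)}$, the two bounds match. ∎
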